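# Deterministic Submodular Maximization with Quasi-Polylogarithmic Adaptivity and Almost Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone submodular function on $n$ elements can be maximized under a cardinality constraint, to within a factor $1-1/e-\varepsilon$, with $O(n)$ value queries arranged in $O(\log n)$ parallel rounds. The known algorithms with few rounds all rely on random sampling. To our knowledge, no deterministic algorithm with polynomially many queries was known to reach any constant factor in $n^{o(1)}$ rounds.

We show that randomness can be removed at a subpolynomial cost. For every fixed $\varepsilon>0$, we give a deterministic $(1-1/e-\varepsilon)$-approximation that uses $2^{O((\log\log n)^3)}$ adaptive rounds and $n^{1+o(1)}$ queries. The same method gives a deterministic low-adaptivity algorithm for submodular cover whose guarantee is within a factor $1+\varepsilon$ of the greedy guarantee.

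## 1 Introduction

In data summarization and feature selection, a submodular objective is often available only through an expensive oracle. Two costs then matter: the number of queries, and the number of sequential rounds in which they are asked. Balkanski and Singer [BS18] initiated the study of the second cost, called *adaptivity*. Fahrbach, Mirrokni and Zadimoghaddam [FMZ19] showed that the two costs are compatible. For fixed $\varepsilon$, their algorithm reaches the ratio $1-1/e-\varepsilon$ in expectation with $O(\log n)$ rounds and $O(n)$ expected queries.

Their central subroutine, Threshold-Sampling, rests on one property of random sets. A random batch of candidates either has nearly additive value, or lowers the marginal gains of many candidates *outside* the batch. A fixed batch need not do either, since its elements may be redundant with each other and unrelated to everything else.

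The usual derandomization tools do not restore this property. The matroids of Balcan and Harvey [BH11] can give very small rank to every member of a polynomial-size list of sets drawn in advance. Bounded independence does not preserve the expectation of a submodular function even up to a constant factor [CUV26]. This raises the question of whether low adaptivity comes from submodularity itself or depends on randomness.

### 1.1 Results and Techniques

Our main result (Theorem 6.1) is a deterministic $(1-1/e-\varepsilon)$-approximation for monotone submodular maximization under a cardinality constraint. For fixed $\varepsilon$, it uses
$$2^{O((\log\log n)^3)}\ \text{adaptive rounds}\qquad\text{and}\qquad n^{1+o(1)}\ \text{value queries}.$$
The ratio is optimal up to $\varepsilon$ [NW78], and the query complexity is optimal up to the factor $n^{o(1)}$ [LFKK22, PR25]. The adaptivity does not match the lower bound of $\Omega(\log n/\log\log n)$ [BS18]. We leave open whether polylogarithmic adaptivity is possible deterministically with polynomially many queries. Theorem 6.2 gives the corresponding result for submodular cover.

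Both results follow from a deterministic replacement for Threshold-Sampling. The task is to find a set that is worth nearly the threshold per element and leaves no marginal gain above the threshold. We first allow the set to waste the equivalent of $\beta n$ elements, and then drive $\beta$ below $1/n$.

Our main tool, Error-Squaring (Section 4), turns a solver with error $\beta$ into one with error roughly $\beta^2$. It runs the given solver on a sample $Q$ of roughly $\beta n$ candidates. The difficulty is to show that clearing a nonrandom sample makes progress. We keep a small reference set and a binary hierarchy of blocks. We require $Q$ to be nearly additive within each block, conditioned on the reference elements of that block. Lemma 4.2 shows that any set that lowers the marginal gains of such a sample must be large or must use up value of the reference set. Finding the sample is itself a threshold problem with error $\beta$, so the given solver can do it. After $O(\log\log n)$ squarings the error is negligible.

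The recursion starts from Coarse-Threshold (Section 3), which handles moderately small $\beta$. It queries Hamming balls in an error-correcting code. If these sets are far from additive, then some small set lowers many marginal gains. This existence statement is nonconstructive, and we find such a set by descending the hierarchy.

### 1.2 Related Work

Randomized $(1-1/e-\varepsilon)$-approximations with logarithmic adaptivity appear in [BRS19, EN19, FMZ19, CQ19, CDK21]. Algorithms stated for the multilinear extension, such as [CQ19], need sampling when given only a value oracle. Deterministic algorithms with $O(n/\varepsilon)$ queries are known [Kuh21, LFKK22], but they are sequential, as is the deterministic matroid algorithm of Buchbinder and Feldman [BF24].

For submodular cover, the greedy guarantee is due to Wolsey [Wol82], and the parallel algorithms of [FMZ19, RZT22] are randomized. For explicit set systems, Berger, Rompel and Shor [BRS94] gave a deterministic parallel algorithm using pairwise independence. Our threshold sets are a variant of the output of Threshold-Sampling and of the maximal nearly independent sets of [BPT11].

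The closest work on derandomization is by Chekuri, Ueltzen and Vondrák [CUV26] and by Adamczyk, Ueltzen and Vondrák [AUV26], who construct universal query families for *unconstrained* maximization. The latter paper approximates the mean of a submodular function at density $1/2$ using $n^{\mathrm{poly}(1/\varepsilon)}$ sets. Our Lemma 3.1 shares two ideas with it: well-separated vectors in logarithmic dimension, and mean-preserving rounding of a continuous seed. We need a different guarantee and an almost linear family, so we give a separate proof. Our use of a reference set is related to the pinning technique of [Mon08, RT12].

## 2 Preliminaries

The input is a value oracle for a nonnegative monotone submodular function $f:2^N\to\mathbb R$, with $n=|N|\ge16$. Subtracting a constant, we assume $f(\emptyset)=0$. For a set function $g$, write $g(T\mid S)=g_S(T)=g(S\cup T)-g(S)$. For a vector $c$, write $c(S)=\sum_{x\in S}c_x$.

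The queries of a round may depend only on answers from earlier rounds. We count rounds and queries. For fixed $\varepsilon$, the remaining computation takes polynomially many arithmetic operations.

Set $h=\lceil\log_2n\rceil\geq 4$ and $\ell=\lceil\log_2h\rceil$, and identify $N$ with a subset of $\{0,1\}^h$. A *block* is the set of all strings with a given prefix. The blocks form a binary tree, and a block is *internal* if it is not a leaf. Each string lies in exactly $h$ internal blocks. Any two blocks are nested or disjoint.

A *unit function* on $V\subseteq N$ is a monotone submodular $g:2^V\to\mathbb R$ with $g(\emptyset)=0$ and $g(x)\le1$ for all $x\in V$. It satisfies $g(T\mid S)\le|T|$, and each $g_S$ is again a unit function.

**Definition 2.1.** An *instance* $(V,g,c)$ consists of a unit function $g$ on $V$ and real prices $c_x\le1$. A set $S\subseteq V$ is a *$(\delta,\beta)$-threshold set* if

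- **(T1)** $g(x\mid S)\le c_x$ for all $x\in V\setminus S$, and
- **(T2)** $g(S)\ge c(S)-\delta|S|-\beta|V|$.

A *$(\delta,\beta)$-solver* is a deterministic algorithm that returns such a set for every instance.

**Lemma 2.2 (Trimming).** *Given $T$, a vector $c$ and $1\le m\le|T|$, one round suffices to find $T'\subseteq T$ of size $m$ with $g(T')-c(T')\ge\frac m{|T|}(g(T)-c(T))$.*

*Proof.* Order $T$ arbitrarily, and let $a_x$ be the marginal gain of $x$ to its predecessors. Then $a(T)=g(T)$, and $g(T')\ge a(T')$ for all $T'\subseteq T$ by submodularity. Keep the $m$ elements with the largest values of $a_x-c_x$. ∎

## 3 Coarse-Threshold Algorithm

Our first solver replaces uniform sampling by a distribution whose support can be enumerated. The following lemma is proved in Appendix A.

**Lemma 3.1.** *For every $\lambda\in(0,1/10]$, one can construct a distribution $\mathcal D$ on sets $R\subseteq\{0,1\}^h$ and a number $p$ with $\lambda^{O(\ell)}\le p\le\lambda^2$ such that:*

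1. *Each string belongs to $R$ with probability $p$.*
2. *For each block $B$, the set $R\cap B$ takes at most $\Lambda|B|$ values, where $\Lambda=n^{o(1)}\lambda^{-O(\ell)}$.*
3. *Let $g$ be a unit function on $A$, and define $\alpha(g,A)=\mathbb E[g(R\cap A)]/p$. Then some $Y\subseteq A$ satisfies*
$$\sum_{x\in A}g(x\mid Y)+\frac{|Y|}{\lambda^2}\le\alpha(g,A)+\lambda|A|.$$

Call the possible values of $R\cap A$ the *traces* on $A$. The algorithm maintains a solution $S$ and a candidate set $A$. If the traces on $A$ are nearly additive on average, it adds one of them to $S$. Otherwise it adds a small set that lowers the marginal gains in $A$. That set is computed by the subroutine Localize of Lemma 3.4.

**Algorithm 1: Coarse-Threshold**

**Input:** instance $(V,g,c)$, errors $\delta,\beta\in(0,1]$

1. Set $\lambda\leftarrow\min\{\beta/2,\delta/(20h)\}$, construct $\mathcal D$, and set $S\leftarrow\emptyset$.
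2. Set $A\leftarrow\{x\in V\setminus S:g(x\mid S)>c_x\}$. If $|A|\le\beta|V|/2$, return $S\cup A$.
3. If $\alpha(g_S,A)\ge\sum_{x\in A}g(x\mid S)-\delta|A|/2$, add to $S$ a trace $T$ on $A$ that maximizes $\psi(T)=g(T\mid S)-\sum_{x\in T}g(x\mid S)+\delta|T|$.
4. Otherwise, add $\mathrm{Localize}(g_S,A)$ to $S$.
5. Go to Line 2.

**Lemma 3.2.** *Coarse-Threshold is a $(\delta,\beta)$-solver with $(h/(\delta\beta))^{O(\ell)}$ rounds.*

### 3.1 Analysis of Coarse-Threshold Algorithm

We cannot compute the set $Y$ of Lemma 3.1. We first show how to compete with every $Y$ at once, provided that success is measured by $\alpha$.

**Lemma 3.3.** *Let $g$ be a unit function on $A$, and let $U\subseteq A$. In $O((p\lambda)^{-2})$ rounds one can compute $Z\subseteq U$ such that, for every $Y\subseteq A$,*
$$\alpha(g_Z,U)+\frac{|Z|}\lambda\le\sum_{x\in U}g(x\mid Y)+\frac{|Y|}{2\lambda^2}+4\lambda|U|.$$

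*Proof.* Let $J=\lceil2\lambda^2/p\rceil$, so that $2\lambda^2\le Jp\le3\lambda^2$. Let $q$ be the least multiple of $J$ that is at least $9/(p\lambda)^2$. We choose traces $R_1,\dots,R_q$ on $U$, one per round, in consecutive runs of length $J$. Let $Z_i$ be the union of the traces preceding $R_i$ in its run.

Start with $\pi_1=0\in\mathbb R^U$. Choose $R_i$ to maximize $g(R_i\mid Z_i)-\pi_i(R_i)$, and set
$$v_i=\mathbf 1_{R_i}-p\mathbf 1_U,\qquad\pi_{i+1}=\pi_i+v_i/\sqrt q.$$
The same queries determine $\alpha_i=\alpha(g_{Z_i},U)$. Return the set $Z_i$ that minimizes $\alpha_i+|Z_i|/\lambda$.

Since the maximum over traces is at least the mean,
$$p\alpha_i\le g(R_i\mid Z_i)-\langle\pi_i,v_i\rangle.$$
Fix $Y$. Within one run, the gains $g(R_i\mid Z_i)$ sum to the value of the union of its traces. Hence, summing over that run,
$$\sum_i g(R_i\mid Z_i)\le|Y|+\sum_i\sum_{x\in R_i}g(x\mid Y),\qquad\sum_i\frac{p|Z_i|}\lambda\le\frac{Jp}{\lambda}\sum_i|R_i|\le3\lambda\sum_i|R_i|.$$
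Put $a_x=g(x\mid Y)+3\lambda\in[0,2]$. Adding these inequalities over all runs gives
$$p\sum_{i=1}^q\Big(\alpha_i+\frac{|Z_i|}\lambda\Big)\le\frac qJ|Y|+qp\,a(U)+\sum_{i=1}^q\langle a-\pi_i,v_i\rangle.\tag{1}$$
As in the analysis of online gradient descent [Zin03],
$$\langle a-\pi_i,v_i\rangle=\frac{\sqrt q}2\big(\|a-\pi_i\|^2-\|a-\pi_{i+1}\|^2\big)+\frac{\|v_i\|^2}{2\sqrt q}.$$
We have $\|a\|^2\le4|U|$ and $\|v_i\|^2\le|U|$. So the last sum in (1) is at most $3\sqrt q|U|\le qp\lambda|U|$. Dividing (1) by $qp$ proves the lemma. ∎

On a single element, $\alpha$ is exactly the marginal gain. We can therefore pass from $\alpha$ to marginal gains by descending the tree of blocks.

**Lemma 3.4.** *There is a procedure $\mathrm{Localize}(g,A)$ that, given a unit function $g$ on $A$, uses $O(h(p\lambda)^{-2})$ rounds and returns $Z\subseteq A$ with*
$$\sum_{x\in A}g(x\mid Z)+\frac{|Z|}\lambda\le\alpha(g,A)+5\lambda h|A|.$$

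*Proof.* We assign a set $W_B$ to each block, starting with the empty set at the root. For each child $B'$ of $B$, apply Lemma 3.3 to $g_{W_B}$ and $U=A\cap B'$. Call the result $Z_{B'}$, and set $W_{B'}=W_B\cup Z_{B'}$. Blocks at the same depth are processed in parallel. Return the union $Z$ of all the sets $Z_{B'}$.

Let $\alpha_B=\alpha(g_{W_B},A\cap B)$. For an internal block $B$, let $Y$ be given by Property 3 of Lemma 3.1 for $g_{W_B}$ on $A\cap B$. Using this $Y$ in Lemma 3.3 for both children gives
$$\sum_{B'\text{ child of }B}\Big(\alpha_{B'}+\frac{|Z_{B'}|}\lambda\Big)\le\alpha_B+5\lambda|A\cap B|.$$
Sum over all internal blocks. The terms $\alpha_B$ cancel except at the root and the leaves. At a leaf $\{x\}$ with $x\in A$, we have $\alpha_{\{x\}}=g(x\mid W_{\{x\}})\ge g(x\mid Z)$. ∎

*Proof of Lemma 3.2.* Property (T1) follows from Line 2 and submodularity.

In Line 3, the mean of $\psi$ over traces is at least $p\delta|A|/2$. Also $\psi(T)\le\delta|T|$ by submodularity. The chosen trace therefore has $|T|\ge p|A|/2\ge p\beta|V|/4$, so this case occurs at most $4/(p\beta)$ times. Since $\psi(T)\ge0$ and $T\subseteq A$, we have $g(T\mid S)\ge c(T)-\delta|T|$.

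For Line 4, consider the potential $\sum_{x\in V}g(x\mid S)$. It lies in $[0,|V|]$, and none of its terms ever increases. By Lemma 3.4 and $5\lambda h\le\delta/4$, adding the output $Z$ lowers it by at least $|Z|/\lambda+\delta|A|/4$. So this case occurs at most $8/(\delta\beta)$ times and adds at most $\lambda|V|\le\beta|V|/2$ elements in total.

Thus at most $\beta|V|$ elements of the output come from Lines 2 and 4. Each has price at most $1$, and $g$ is monotone, which proves (T2). The bound on rounds follows from $p\ge\lambda^{O(\ell)}$. ∎

## 4 Error-Squaring Algorithm

Suppose we have an $(\eta,\beta)$-solver $\mathcal A$. We first run it on the whole instance. If its output $S_0$ is large, the error $\beta|V|$ is already small compared with $|S_0|$. Otherwise we keep $S_0$ in reserve, since it can cheaply be appended to any much larger solution.

We then build a solution $S$ and a reference set $X$. Each iteration uses $\mathcal A$ to find a sample $Q$ that is nearly additive for an auxiliary function $G$. A second call to $\mathcal A$, on the small ground set $Q$, eliminates the sample from the candidates.

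**Algorithm 2: Error-Squaring**

**Input:** instance $(V,g,c)$, an $(\eta,\beta)$-solver $\mathcal A$

1. Set $\delta\leftarrow12h\eta$, $m\leftarrow\lceil\beta|V|/\eta\rceil$, and $S_0\leftarrow\mathcal A(V,g,c)$.
2. If $S_0=\emptyset$ or $|S_0|\ge m$, return $S_0$. Otherwise set $S\leftarrow\emptyset$ and $X\leftarrow\emptyset$.
3. Set $A\leftarrow\{x\in V\setminus S:g(x\mid S)>c_x\}$.
4. If $A=\emptyset$, return $S$. If $|S|\ge m/\eta$, return $S\cup S_0$.
5. Define $G(Y)=\frac1h\sum_{B\text{ internal}}g\big(Y\cap B\mid S\cup(X\cap B)\big)$.
6. Set $Q\leftarrow\mathcal A\big(A,G,(G(x)-\eta)_{x\in A}\big)$.
7. If $|Q|<m$, set $X\leftarrow X\cup Q$. Otherwise trim $Q$ to size $m$, using Lemma 2.2 with the function $G$ and the vector $(G(x))_x$.
8. Set $C\leftarrow\mathcal A\big(Q,g_S,(c_x-\delta/2)_{x\in Q}\big)$ and $S\leftarrow S\cup C$. Go to Line 3.

Each element lies in $h$ internal blocks, so $G$ is a unit function and all calls to $\mathcal A$ are valid.

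**Lemma 4.1.** *Suppose that $\beta>0$ and $0<12h\eta\le1$. Then Error-Squaring is a $(12h\eta,\,4\beta^2/\eta^3)$-solver. It makes at most $5/\eta^2$ calls to $\mathcal A$ and uses $O(1/\eta^2)$ further rounds.*

### 4.1 Analysis of Error-Squaring Algorithm

For a unit function $g$, define
$$I(C;P\mid W)=g(C\mid W)-g(C\mid W\cup P),$$
omitting $W$ when it is empty. Like mutual information, this quantity is nonnegative, symmetric in $C$ and $P$, and nondecreasing in each of them. It also obeys the chain rule
$$I(C;P\cup P'\mid W)=I(C;P\mid W)+I(C;P'\mid W\cup P).$$
The next inequality takes the place of random sampling. It holds for every $C$, including one chosen after seeing $Q$.

**Lemma 4.2.** *Let $g$ be a unit function on $V$, and let $Q,X,C\subseteq V$. For each block $B$, put*
$$r_B=\sum_{x\in Q\cap B}g(x\mid X\cap B)-g(Q\cap B\mid X\cap B).$$
*Then*
$$\sum_{x\in Q}\big(g(x)-g(x\mid C)\big)\le g(C)+\sum_{B\text{ internal}}\big(I(C;X\cap B)+r_B\big).$$

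*Proof.* Let $\phi(B)=I(C;(Q\cup X)\cap B)$. Fix an internal block $B$ with children $B_0,B_1$, and write $W=X\cap B$ and $Q_i=Q\cap B_i$. Monotonicity and the chain rule give
$$\begin{aligned}\phi(B_i)&\le I(C;W)+I(C;Q_i\mid W),\\ \phi(B)&=I(C;W)+I(C;Q_0\mid W)+I(C;Q_1\mid W\cup Q_0).\end{aligned}$$
They also give
$$I(C;Q_1\mid W)\le I(Q_0\cup C;Q_1\mid W)=I(Q_0;Q_1\mid W)+I(C;Q_1\mid W\cup Q_0).$$
By subadditivity,
$$I(Q_0;Q_1\mid W)=g(Q_0\mid W)+g(Q_1\mid W)-g(Q\cap B\mid W)\le r_B.$$
Combining these relations,
$$\phi(B_0)+\phi(B_1)\le\phi(B)+I(C;X\cap B)+r_B.$$
Now sum over the internal blocks. The root has $\phi\le g(C)$. A leaf $\{x\}$ with $x\in Q$ has $\phi=g(x)-g(x\mid C)$, and every other leaf has $\phi\ge0$. ∎

**Lemma 4.3.** *Lines 5–8 are executed at most $2/\eta^2$ times.*

*Proof.* The set $A$ only shrinks. Property (T1) in Line 6 forces $Q\ne\emptyset$, and (T1) in Line 8 removes all of $Q$ from $A$. So the algorithm terminates. Call an iteration *small* if $|Q|<m$ after Line 6, and *large* otherwise.

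*Small iterations.* Take an element $x$ that belongs to $A$ in the last small iteration. In every earlier small iteration we had $x\in A\setminus Q$, so (T1) gave
$$\frac1h\sum_{\text{internal }B\ni x}g\big(x\mid S\cup((X\cup Q)\cap B)\big)=G(x\mid Q)\le G(x)-\eta.$$
The left side bounds the value of $G(x)$ in the next iteration. This value lies in $[0,1]$ and never increases, since $S$ and $X$ only grow. Hence there are at most $1+1/\eta\le2/\eta$ small iterations. The final reference set $X^*$ therefore has size at most $2m/\eta$.

*Large iterations.* Before trimming, $\beta|A|\le\eta m\le\eta|Q|$. So (T2) gives
$$G(Q)\ge\sum_{x\in Q}G(x)-3\eta|Q|,$$
and trimming preserves this inequality. Apply Lemma 4.2 to $g_S$, with $S$ taken before its update, and to the trimmed set $Q$. By the definition of $G$,
$$\sum_{B\text{ internal}}r_B=h\Big(\sum_{x\in Q}G(x)-G(Q)\Big)\le3h\eta m=\frac{\delta m}4.$$
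Each $x\in Q\setminus C$ has $g(x\mid S)>c_x$ and $g(x\mid S\cup C)\le c_x-\delta/2$. So the left side in Lemma 4.2 is at least $\frac\delta2(m-|C|)$. On the right side, use $g_S(C)\le|C|$ and replace $X$ by the larger set $X^*$ in the terms $I(C;X\cap B)$. This yields
$$\frac{\delta m}4\le2|C|+\sum_{B\text{ internal}}\big(g(X^*\cap B\mid S)-g(X^*\cap B\mid S\cup C)\big).\tag{2}$$

The right side of (2) is nonnegative in every iteration, and we sum it over all of them. By Line 4, the sets $C$ have total size at most $m/\eta+m\le2m/\eta$. The differences telescope to at most
$$\sum_{B\text{ internal}}g(X^*\cap B)\le h|X^*|\le2hm/\eta.$$
The total is at most $(4+2h)m/\eta\le3hm/\eta$. Since $\delta m/4=3h\eta m$, there are at most $1/\eta^2$ large iterations. Finally, $2/\eta\le1/\eta^2$. ∎

*Proof of Lemma 4.1.* The bounds on calls and rounds follow from Lemma 4.3.

Suppose the algorithm returns $S_0$ in Line 2. Then either $S_0=\emptyset$ or $\beta|V|\le\eta|S_0|$. In both cases $S_0$ is a $(2\eta,0)$-threshold set.

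Otherwise $1\le|S_0|<m$. Thus $\beta|V|/\eta>1$, and so $m\le2\beta|V|/\eta$. The output satisfies (T1) because either $A$ is empty or the output contains $S_0$. Each call in Line 8 has $|Q|\le m$, so
$$g(C\mid S)\ge c(C)-(\delta/2+\eta)|C|-\beta m.$$
Summing over at most $2/\eta^2$ iterations gives
$$g(S)\ge c(S)-(\delta/2+\eta)|S|-\frac{4\beta^2}{\eta^3}|V|.$$
If $S_0$ is appended, the value does not decrease, and the total price rises by at most $|S_0|\le m\le\eta|S|$. Since $\delta/2+2\eta\le\delta$, property (T2) follows. ∎

## 5 Removing the Additive Error with Almost Linear Query Complexity

We define Deterministic-Threshold by applying Error-Squaring $\ell$ times to Coarse-Threshold. Its query complexity needs care, because one value of $G$ is a sum of about $n$ values of $g$. The saving comes from the fact that most of these terms involve small blocks, which have few traces.

**Theorem 5.1.** *For every $\delta\in(0,1]$, Deterministic-Threshold is a $(\delta,0)$-solver that uses at most $\rho$ rounds and $\rho\cdot n^{1+o(1)}$ queries, where $\rho=2^{O(\ell^3+\ell\log(1/\delta))}$.*

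*Proof.* For $0\le j\le\ell$, set
$$\delta_j=\frac\delta2(12h)^{j-\ell},\qquad\beta_j=\frac{\delta_0^3}4\,2^{-2^j}.$$
Let $\mathcal A_0$ be Coarse-Threshold with errors $(\delta_0,\beta_0)$, and let $\mathcal A_{j+1}$ be Error-Squaring applied to $\mathcal A_j$. Since $4\beta_j^2/\delta_j^3\le\beta_{j+1}$, Lemma 4.1 shows that each $\mathcal A_j$ is a $(\delta_j,\beta_j)$-solver.

We run $\mathcal A_\ell$. Since $|V|\le2^h\le2^{2^\ell}$, we have $\beta_\ell|V|\le\delta/2$. A nonempty output therefore satisfies (T2) with errors $(\delta,0)$. An empty output satisfies it trivially.

*Rounds.* By Lemma 3.2, $\mathcal A_0$ uses $\delta_0^{-O(\ell)}$ rounds. Each of the $\ell$ levels multiplies this by $O(\delta_0^{-2})$. The total is $\delta_0^{-O(\ell)}$, and $\log(1/\delta_0)=O(\ell^2+\log(1/\delta))$.

*Queries.* Let $g$ be the top-level function. Say that a function has *load* $K$ if it is given explicitly in the form
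$$Y\mapsto\sum_i a_i\,g(Y\cap B_i\mid W_i),$$
where the $B_i$ are blocks and each string lies in $B_i$ for at most $K$ indices $i$. The function $g$ itself has load $1$. Conditioning on a set $S$ preserves the load, since it only replaces $W_i$ by $W_i\cup(S\cap B_i)$. Line 5 of Error-Squaring multiplies the load by at most $h$, because a nonempty intersection of two blocks is a block. So every function in the recursion has load at most $K=h^\ell$.

By inspection, each round is of one of two kinds.

- It computes $O(1)$ marginal gains for each element. Each of these involves at most $K$ terms, so the round costs $O(Kn)$ queries to $g$.
- For a set $A$ and a family of disjoint blocks $B$, it evaluates all traces on $A\cap B$, conditioned on one set per block. By Property 2 of Lemma 3.1, term $i$ needs at most $2\Lambda|B\cap B_i|$ queries for block $B$. The round costs at most $2\Lambda\sum_i|B_i|=O(\Lambda Kn)$ queries.

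Since $\Lambda K=n^{o(1)}\delta_0^{-O(\ell)}$, the query bound follows. ∎

## 6 Using the Deterministic-Threshold Algorithm for Maximization and Cover

We now use the decreasing-threshold scheme of Badanidiyuru and Vondrák [BV14], as is done in [FMZ19]. Let $\varepsilon\in(0,1)$, $\hat\varepsilon=\varepsilon/4$, and $\Delta^*=\max_xf(x)$. Both algorithms start from $S=\emptyset$ and repeatedly add the set returned by the following procedure.

**Algorithm 3: Greedy-Phase**

**Input:** a set $S$ with $\tau=\max_xf(x\mid S)>0$

1. Form the instance with ground set $N\setminus S$, unit function $f_S/\tau$, and all prices equal to $1-\hat\varepsilon$.
2. Return the output $T$ of Deterministic-Threshold on this instance with $\delta=\hat\varepsilon$.

By Theorem 5.1,
$$f(T\mid S)\ge(1-2\hat\varepsilon)\tau|T|\qquad\text{and}\qquad\max_xf(x\mid S\cup T)\le(1-\hat\varepsilon)\tau.\tag{3}$$
In the next two statements, $\rho=2^{O((\log\log n)^3)}(\log n)^{O(\log(1/\varepsilon))}$.

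**Theorem 6.1.** *There is a deterministic algorithm that, given a nonnegative monotone submodular function $f$ and $1\le k\le n$, returns $S$ with $|S|\le k$ and*
$$f(S)\ge(1-1/e-\varepsilon)\max_{|O|\le k}f(O).$$
*It uses at most $\rho$ adaptive rounds and $\rho\cdot n^{1+o(1)}$ queries.*

*Proof.* Run phases until $|S|=k$ or $\tau\le\Delta^*/(3k)$. If the last set $T$ does not fit, trim it to size $k-|S|$. By Lemma 2.2, this preserves the first inequality in (3). The second inequality limits the number of phases to $O(\log(3k)/\varepsilon)$, a factor absorbed in $\rho$.

Let $\mathrm{OPT}$ be the optimal value, and let $\gamma=\max\{0,\mathrm{OPT}-f(S)\}$. Submodularity gives $\gamma\le k\tau$. If we stop because $\tau\le\Delta^*/(3k)$, then $\gamma\le\mathrm{OPT}/3\le\mathrm{OPT}/e$.

Otherwise we stop with $|S|=k$. By (3), a phase that adds $T$ multiplies $\gamma$ by at most $\exp(-(1-2\hat\varepsilon)|T|/k)$. Hence the final gap is at most $e^{-(1-2\hat\varepsilon)}\mathrm{OPT}\le(1/e+\varepsilon)\mathrm{OPT}$. ∎

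In submodular cover, $f$ is integer-valued and we are given an integer target $L$ with $1\le L\le f(N)$. Let $k^*$ be the least size of a set with value at least $L$, and let $H_j=1+\frac12+\dots+\frac1j$.

**Theorem 6.2.** *There is a deterministic algorithm that returns $S$ with $f(S)\ge L$ and $|S|\le(1+\varepsilon)H_{\Delta^*}k^*$. It uses at most $\rho\log(2\Delta^*)$ adaptive rounds and $\rho\log(2\Delta^*)\,n^{1+o(1)}$ queries.*

*Proof.* Replace $f$ by $\min\{f,L\}$, which does not increase $\Delta^*$. Run phases until $\tau=0$, at which point $f(S)=L$. By (3) and integrality, there are $O(\log(2\Delta^*)/\varepsilon)$ phases.

Suppose a phase lowers the gap $L-f(S)$ from $\gamma$ to $\gamma'$. Submodularity and integrality give $\tau\ge\lceil\gamma/k^*\rceil$. So (3) implies
$$(1-2\hat\varepsilon)|T|\le\frac{\gamma-\gamma'}\tau\le\sum_{i=\gamma'+1}^{\gamma}\frac1{\lceil i/k^*\rceil}.$$
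The initial gap is at most $k^*\Delta^*$. Summing over the phases gives $(1-2\hat\varepsilon)|S|\le k^*H_{\Delta^*}$, and $1/(1-2\hat\varepsilon)\le1+\varepsilon$. ∎

## References

- [AUV26] M. Adamczyk, R. Ueltzen, J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637.
- [BF24] N. Buchbinder, M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. FOCS 2024.
- [BH11] M.-F. Balcan, N. Harvey. Learning submodular functions. STOC 2011.
- [BPT11] G. Blelloch, R. Peng, K. Tangwongsan. Linear-work greedy parallel approximate set cover and variants. SPAA 2011.
- [BRS94] B. Berger, J. Rompel, P. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. JCSS, 1994.
- [BRS19] E. Balkanski, A. Rubinstein, Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. SODA 2019.
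- [BS18] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.
- [BV14] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA 2014.
- [CDK21] Y. Chen, T. Dey, A. Kuhnle. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. NeurIPS 2021.
- [CQ19] C. Chekuri, K. Quanrud. Submodular function maximization in parallel via the multilinear relaxation. SODA 2019.
- [CUV26] C. Chekuri, R. Ueltzen, J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528.
- [EN19] A. Ene, H. L. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. SODA 2019.
- [FMZ19] M. Fahrbach, V. Mirrokni, M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. SODA 2019; arXiv:1807.07889.
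- [Kuh21] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. AISTATS 2021.
- [LFKK22] W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. NeurIPS 2022.
- [Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.
- [NW78] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Mathematics of Operations Research, 1978.
- [PR25] B. Peng, A. Rubinstein. A near linear query lower bound for submodular maximization. ICML 2025.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [RZT22] Y. Ran, Z. Zhang, S. Tang. Improved parallel algorithm for minimum cost submodular cover problem. COLT 2022.
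- [Wol82] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 1982.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Missing Analysis from Section 3

We prove Lemma 3.1. For a unit function $g$ on $A$ and $z\in\mathbb R^A_{\ge0}$, the Lovász extension is
$$\hat g(z)=\int_0^\infty g(\{x\in A:z_x\ge\theta\})\,d\theta.$$
We use two standard facts [Lov83]. The function $\hat g$ is convex. Also, $\hat g(z)=\sum_xz_x\,g(x\mid\text{predecessors of }x)$ when $A$ is sorted by decreasing $z_x$.

### A.1 Construction of the Distribution

Let $\mathsf H$ denote binary entropy, and set
$$\zeta=\tfrac1{10}\ell^{-1/4},\qquad\xi=\lambda^3/4,\qquad\kappa=5000\,\zeta^{-4}\ln(1/\xi),$$
$$r=\lceil2\mathsf H(\zeta)h\rceil+\lceil4\kappa\rceil,\qquad d=h+r,\qquad\sigma=\sqrt{\kappa/d},\qquad M=e^\kappa/\xi.$$
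Then $\sigma\le1/2$ and $\kappa=O(\ell\log(1/\lambda))$. Since $\mathsf H(\zeta)\le1/2$, we also have $r>\mathsf H(\zeta)d$.

Append $r$ check bits to each $x\in\{0,1\}^h$ so that any two resulting words differ in at least $\zeta d$ positions. The greedy Gilbert–Varshamov construction achieves this. For a new string $x$, each difference pattern of weight less than $\zeta d$ rules out at most one choice of check bits, and there are at most $2^{\mathsf H(\zeta)d}<2^r$ such patterns. Write the words as vectors $\chi(x)\in\{-1,1\}^d$.

For $t\in[-\sigma,\sigma]^d$, define
$$z_x(t)=\prod_{i=1}^d\big(1+t_i\chi_i(x)\big).$$
Draw $w$ uniformly from $\{-\sigma,\sigma\}^d$ and, independently, $\theta$ uniformly from $[0,M]$. Let $\mathcal D$ be the distribution of
$$R=\{x:z_x(w)\ge\theta\}.$$

### A.2 Proof of Lemma 3.1

**Property 1.** The distribution of $z_x(w)$ does not depend on $x$. Its mean is $1$, and its second moment is $(1+\sigma^2)^d\le e^\kappa$. Hence
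$$\mathbb E\big[(z_x(w)-M)_+\big]\le\mathbb E[z_x(w)^2]/M\le\xi.\tag{4}$$
So $p=\mathbb E[\min\{z_x(w),M\}]/M$ lies in $[(1-\xi)/M,1/M]$, which gives the stated bounds.

**Property 2.** The value $z_x(w)$ is an increasing function of the number of coordinates in which $w$ and $\chi(x)$ have the same sign. On a block $B$ of size $2^j$, at most $j+r$ coordinates of $\chi$ vary. So $R\cap B$ is determined by these coordinates of $w$ and by one of at most $d+2$ cutoffs. We may take $\Lambda=(d+2)2^r$. This is $n^{o(1)}\lambda^{-O(\ell)}$, because $\mathsf H(\zeta)\to0$ as $n\to\infty$.

**Property 3.** Let $t$ be uniform on $[-\sigma,\sigma]^d$. Put $\Gamma=\zeta^2\kappa/16$ and $\mu=\mathbb E[\ln z_x(t)]$, which does not depend on $x$. The variable $\ln z_x(t)$ is a sum of $d$ independent terms, each in an interval of length at most $3\sigma$. By Hoeffding's inequality, each of the events $\ln z_x(t)\ge\mu+\Gamma/2$ and $\ln z_x(t)\le\mu-\Gamma/2$ has probability at most
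$$\exp\big(-\Gamma^2/(18\kappa)\big)=\exp(-\zeta^4\kappa/4608)\le\xi.\tag{5}$$
Define
$$Y(t)=\{y\in A:\ln z_y(t)\ge\mu+\Gamma/2\},\qquad P_x(t)=\{y\in A\setminus\{x\}:z_y(t)\ge z_x(t)\}.$$
By (5), $\mathbb E|Y(t)|\le\xi|A|$.

Fix $x\in A$, and let $t'$ have density $z_x(\cdot)$ with respect to the uniform distribution. The variables $s_i'=t_i'\chi_i(x)$ are independent, with density $(1+s)/(2\sigma)$ on $[-\sigma,\sigma]$. Couple $t'$ with $t$ by setting
$$s_i=s_i'-\frac{\sigma^2-(s_i')^2}2,\qquad t_i=s_i\chi_i(x).$$
The distribution function of $s_i'$, evaluated at $s_i'$, equals $(s_i+\sigma)/(2\sigma)$. Hence $t$ is indeed uniform.

The function $s\mapsto\ln\frac{1+s}{1-s}$ has derivative at least $2$. So for every $y\ne x$,
$$\ln\frac{z_x(t')}{z_y(t')}-\ln\frac{z_x(t)}{z_y(t)}\ge\sum_{i:\chi_i(x)\ne\chi_i(y)}\big(\sigma^2-(s_i')^2\big).\tag{6}$$
Each $|s_i'|$ is uniform on $[0,\sigma]$. The number of coordinates with $|s_i'|>(1-\zeta/8)\sigma$ is therefore binomial with mean $\zeta d/8$. By the Chernoff bound, it exceeds $\zeta d/2$ with probability at most $e^{-\zeta d/4}\le e^{-\zeta\kappa}\le\xi$. Outside this event, the right side of (6) is at least $(\zeta d/2)(\zeta\sigma^2/8)=\Gamma$, simultaneously for all $y\ne x$.

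In that case every $y\in P_x(t')$ has $\ln z_y(t)\ge\ln z_x(t)+\Gamma$. Together with (5), this shows that $P_x(t')\subseteq Y(t)$ with probability at least $1-2\xi$. Marginal gains lie in $[0,1]$, so
$$\mathbb E\big[z_x(t)\,g(x\mid P_x(t))\big]=\mathbb E\big[g(x\mid P_x(t'))\big]\ge\mathbb E\big[g(x\mid Y(t))\big]-2\xi.$$
The set $P_x(t)$ contains all predecessors of $x$ in the sorted order. Summing over $x$, we obtain
$$\mathbb E[\hat g(z(t))]\ge\mathbb E\Big[\sum_{x\in A}g(x\mid Y(t))\Big]-2\xi|A|.\tag{7}$$

The vector $z(t)$ is affine in each coordinate $t_i$, so $\hat g(z(t))$ is convex in each $t_i$. Round the coordinates to $\pm\sigma$ one at a time, preserving their conditional means. The result is distributed as $w$, and Jensen's inequality gives $\mathbb E[\hat g(z(w))]\ge\mathbb E[\hat g(z(t))]$. Using $p\le1/M$, then (4), and then (7),
$$\alpha(g,A)\ge M\,\mathbb E[g(R\cap A)]\ge\mathbb E[\hat g(z(w))]-\xi|A|\ge\mathbb E\Big[\sum_{x\in A}g(x\mid Y(t))\Big]-3\xi|A|.$$
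Therefore
$$\mathbb E\Big[\sum_{x\in A}g(x\mid Y(t))+\frac{|Y(t)|}{\lambda^2}\Big]\le\alpha(g,A)+\Big(3\xi+\frac\xi{\lambda^2}\Big)|A|\le\alpha(g,A)+\lambda|A|.$$
Some outcome $Y=Y(t)$ satisfies this bound, which proves Property 3. ∎
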